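\documentclass{article}
\usepackage[british]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3.2cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Link}{\mathcal{L}}
\newcommand{\SL}{\mathcal{SL}}
\newcommand{\AL}{\mathcal{AL}}
\newcommand{\CL}{\mathcal{CL}}
\newcommand{\Ultra}{\mathfrak{U}_\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\deft}[1]{\textbf{\boldmath #1}}
\newcommand{\boldfbox}[1]{\begin{center}\fbox{\begin{minipage}{.93\textwidth}\bfseries\itshape #1\end{minipage}}\end{center}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}

\title{The approximability of order preserving\\ hierarchical agglomerative clustering}
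\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agglomerative clustering of a partially ordered set can give very different hierarchies depending on how ties are resolved. Bakkelund defined the optimal order preserving clustering as the outcome whose ultrametric is nearest to the input in the $p$-norm. The problem is known to be NP-hard for complete linkage. Its complexity for single and average linkage was left open, and the sampling method proposed for it has no guarantee.

We determine the approximability of the problem up to a constant factor, for all three linkage functions and every fixed $1\le p<\infty$. On $n$ points, the best ratio attainable in polynomial time is $\Theta(n^{2/p})$ for single and average linkage and $\Theta(n^{2/p}+n)$ for complete linkage, unless $\mathrm{P}=\mathrm{NP}$. Every resolution of the ties attains these ratios.

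For non-ordered sets the ratio is $\Theta(n)$ for complete linkage. For average linkage we prove the conjectured NP-hardness, in the stronger form of a lower bound $\Omega(n^{1/p})$ on the ratio, and show that this bound is tight when $p\ge 6$.
\end{abstract}

\begin{center}
\begin{minipage}{.88\textwidth}
\textbf{Keywords} Hierarchical clustering $\cdot$ Order preserving clustering $\cdot$ Tied connections $\cdot$ Ultrametric fitting $\cdot$ Hardness of approximation
\end{minipage}
\end{center}

\section{Introduction}

Hierarchical agglomerative clustering repeatedly merges the two closest clusters. When several pairs are equally close, the procedure has a choice, and the choice can affect everything that follows. \citet{Bakkelund2020} turned this choice into an optimisation problem, and extended it to data carrying a strict partial order that the clusters must inherit.

In this paper we determine how well that problem can be solved in polynomial time.

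\subsection{Motivating questions}

\citet[\S 3]{Bakkelund2020} states that the problem is NP-hard for complete linkage, already without an order, and conjectures the same for average linkage. The complexity of the ordered problem for single and average linkage is posed as open in \S 10.1 of that paper. For practical use, \S 7 proposes the \emph{$N$-fold approximation}: resolve the ties at random $N$ times and keep the best result. This does well in the reported experiments, but no ratio is proved for it.

We therefore ask how far an arbitrary resolution of the ties can be from the optimum, and whether sampling, or any other efficient method, can do better.

\subsection{Problem overview}

We are given a set $X$ of $n$ points, a strict partial order $<$, a dissimilarity $d$ and a linkage function. A \emph{run} starts from singletons and merges a closest pair of non-comparable clusters for as long as there is one. The result is a partial dendrogram. It is completed to an ultrametric by joining the remaining clusters at a height $\varepsilon$ above the last merge. The cost of the run is the $p$-norm distance from this ultrametric to $d$, and we seek a run of least cost.

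The order makes choices interact. If $a<b$ and $a'<b'$, then we may merge $a$ with $b'$, or $a'$ with $b$, but doing both would create a cycle. This four-point example from \citet[\S 1.2]{Bakkelund2020} will serve as a Boolean variable in Section~\ref{sec:ordered}.

\subsection{Outline of the method and contributions}

Our main result, Theorem~\ref{thm:main}, is summarised in Table~\ref{tab:main}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
linkage & ordered sets & non-ordered sets\\ \hline
single & $\Theta(n^{2/p})$ & $1$ (classical)\\
complete & $\Theta(n^{2/p}+n)$ & $\Theta(n)$\\
average, $p\ge 6$ & $\Theta(n^{2/p})$ & $\Theta(n^{1/p})$\\
average, $p<6$ & $\Theta(n^{2/p})$ & $\Omega(n^{1/p})$ and $O(n^{2/p-1/6})$
\end{tabular}
\caption{The best approximation ratio attainable in polynomial time, for fixed $1\le p<\infty$. The lower bounds assume $\mathrm{P}\ne\mathrm{NP}$. The upper bounds hold for every run.}
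\label{tab:main}
\end{table}

Each lower bound combines a \emph{switch}, in which one particular merge can be avoided exactly when a formula is satisfiable, with an \emph{amplifier}, in which that merge ruins the fit.

For the upper bounds, we first compare an arbitrary non-ordered run with a given ultrametric. Average linkage takes the most work. We show that two points can be merged much too early only if one of them belongs to a cluster with a large mean error, and that late merges are controlled by the same quantity. We then show that the order only affects the top of the dendrogram.

\subsubsection{Summary of contributions}

The main contribution is the first column of Table~\ref{tab:main}, which settles the open complexity questions with matching upper and lower bounds. We also obtain the following.
\begin{itemize}
\item A proof of the conjecture that the non-ordered problem is NP-hard for average linkage.
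\item Tight bounds for non-ordered sets, except for average linkage with $p<6$, where a gap remains.
\item An $O(n^{1/p})$ guarantee for average linkage against the best of \emph{all} ultrametrics, for $p\ge6$.
\item Instances on which the $N$-fold approximation needs exponentially many samples to get within a factor $n^{2/p}/4$ of the optimum.
\end{itemize}

\subsection{Related work}

\subsubsection{Order preserving clustering}
The model we study is entirely that of \citet{Bakkelund2020}. A later paper \citep{Bakkelund2021} gives an $O(\log^{3/2}n)$ approximation for a different order preserving objective. It uses no linkage functions, and does not bear on the questions above.

\subsubsection{Tied connections}
Without an order, single linkage is unaffected by ties \citep{Jardine1971}. For other linkage functions one can avoid the choice by merging all tied pairs at once \citep{Fernandez2008,Carlsson2010}. \citet{Labbe2025} describe all complete linkage dendrograms by a system of linear inequalities, in order to optimise over them.

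For dissimilarities with two values, the non-ordered complete linkage problem is cluster deletion, which is NP-hard to approximate within some constant factor \citep{Shamir2004}. This is the strongest earlier lower bound we know of for any entry of Table~\ref{tab:main}.

\citet{Deligkas2016} proved that it is NP-hard to decide whether some resolution of the ties makes a greedy weighted matching cover a given vertex or contain a given edge. Our switch in Section~\ref{sec:switch} rests on this phenomenon. We give a direct construction because we need it to be triangle-free and of linear size.

\subsubsection{Ultrametric fitting}
Finding the nearest of all ultrametrics is NP-hard \citep{Krivanek1986}, but it admits an $O((\log n\log\log n)^{1/p})$ approximation \citep{Ailon2011}, and a constant factor for $p=1$ \citep{CohenAddad2021}. Our results show that restricting the candidates to linkage dendrograms makes approximation far harder.

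\subsubsection{Analysis of linkage methods}
Linkage methods have been analysed for other objectives, such as cluster diameter \citep{Dasgupta2024} and minimum evolution \citep{Moulton2017}. \citet{Sharma2026} shows that it is NP-hard to tune the exponent of power-mean linkage. There the tie rule is fixed and the linkage function varies, which is the reverse of our setting.

\subsection{Organisation of the paper}
Section~\ref{sec:background} fixes the model. Sections~\ref{sec:hard} and~\ref{sec:fit} prove the lower and upper bounds for non-ordered sets, and Section~\ref{sec:ordered} treats ordered sets. Section~\ref{sec:main} assembles the main theorem, and Section~\ref{sec:summary} lists what remains open.

\section{Background}\label{sec:background}

This section recalls the definitions of \citet{Bakkelund2020} in the form we need.

\subsection{Dissimilarities and linkage functions}

Throughout, $X$ has $n\ge2$ points, and $p\in[1,\infty)$ and $\varepsilon>0$ are fixed. A \deft{dissimilarity} $d$ is a symmetric function on $X\times X$ that is zero on the diagonal and positive elsewhere. In computational statements its values are rational. It is an \deft{ultrametric} if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all $x,y,z$.

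Norms of symmetric functions are taken over unordered pairs of distinct points. Using ordered pairs would not change any ratio. We write $z_+=\max\{z,0\}$, and $\overline{\phi}(A)$ for the mean of a function $\phi$ over a set $A$.

For disjoint non-empty $A,B\subseteq X$, the \deft{single}, \deft{average} and \deft{complete linkage} $\SL(A,B)$, $\AL(A,B)$ and $\CL(A,B)$ are the minimum, mean and maximum of $d$ on $A\times B$. The symbol $\Link$ stands for any of the three. They satisfy
\begin{equation}\label{eq:linkage}
\min_{A\times B}d\le\Link(A,B)\le\max_{A\times B}d,
\qquad
\Link(A\cup B,C)\ge\min\{\Link(A,C),\Link(B,C)\}.
\end{equation}

\subsection{Regular partitions}

Let $<$ be a strict partial order on $X$. For blocks $A,B$ of a partition, possibly equal, draw an arrow $A\to B$ if $a<b$ for some $a\in A$ and $b\in B$. The partition is \deft{regular} if the arrows form no loop or directed cycle. Two distinct blocks are \deft{comparable} if a directed path leads from one to the other. Merging two non-comparable blocks preserves regularity, since a new cycle would give a path between them.

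\begin{lemma}\label{lem:refine}
Let $Q$ refine a regular partition $Q'$. Two blocks of $Q$ are non-comparable if they lie in the same block of $Q'$, or in non-comparable blocks of $Q'$.
\end{lemma}
\begin{proof}
A directed path in $Q$ maps to a directed walk of the same length in $Q'$.
\end{proof}

\subsection{Runs and their cost}

\begin{definition}
A \deft{run} of $\Link$ on $(X,<,d)$ starts from the partition into singletons. While there are non-comparable blocks, it merges a non-comparable pair of least linkage. This linkage is the \deft{height} of the merge. The blocks that occur are the \deft{clusters} of the run. A run for the empty order is called \deft{non-ordered}.
\end{definition}

By Lemma~\ref{lem:refine} and~\eqref{eq:linkage}, the heights never decrease. For a run $\theta$ and a real number $t$, let $\theta(t)$ be the partition reached after all merges of height at most $t$. This map is the \deft{partial dendrogram} of the run. In a non-ordered run,
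\begin{equation}\label{eq:sep}
\Link(A,B)>t\qquad\text{for all distinct }A,B\in\theta(t).
\end{equation}

Let $\diam(\theta)$ be the height of the last merge, or zero if there is none. The \deft{ultrametric of the run}, $\Ultra(\theta)$, assigns to two distinct points the height of the merge that joins them, and $\diam(\theta)+\varepsilon$ if they are never joined.

\begin{definition}
The \deft{cost} of a run is $\cost(\theta)=\norm{\Ultra(\theta)-d}_p$, and $\opt$ is the least cost of a run. An algorithm \deft{approximates within $\rho(n)$} if, on all inputs with $n$ sufficiently large, it returns the partial dendrogram of a run of cost at most $\rho(n)\opt$.
\end{definition}

In Bakkelund's notation, the optimal partial dendrograms form the set $\mathcal{HC}^{<\Link}_{opt,\varepsilon}(X,<,d)$, or $\mathcal{HC}^{\Link}_{opt}(X,d)$ when the order is empty. A single run can be computed in polynomial time.

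\section{Hardness for non-ordered sets}\label{sec:hard}

All our reductions start from a formula $\Phi$ in conjunctive normal form, with non-empty clauses $C_1,\dots,C_m$, none of which contains complementary literals. We divide the runs of the constructed instance into \emph{good} and \emph{bad} ones so that
\begin{itemize}
\item a good run exists if and only if $\Phi$ is satisfiable;
\item the partial dendrogram shows whether a run is good;
\item every bad run costs more than $\rho(n)$ times as much as any good run.
\end{itemize}
An algorithm approximating within $\rho(n)$ must then return a good run whenever there is one, and so it decides satisfiability. Repeating clauses makes $n$ as large as required.

\subsection{The switch}\label{sec:switch}

Let $Y$ consist of three points $o,o',o''$ for each occurrence $o$ of a literal in $\Phi$, a point $c_j$ for each clause, and two points $y,z$. Let $s$ be one more point. The following pairs are called \deft{edges}.
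\begin{center}
\begin{tabular}{c|l}
$d$ & edges\\ \hline
$1$ & $oo'$ and $o'o''$; also $o\tilde o$ when $o,\tilde o$ are occurrences of complementary literals\\
$2$ & $oc_j$ when $o$ is an occurrence in $C_j$\\
$3$ & $c_jy$\\
$4$ & $yz$\\
$5$ & $zs$
\end{tabular}
\end{center}
All other pairs in $Y$ have dissimilarity $10$. The edges form no triangle: the graph on the occurrences is bipartite, and every other point has pairwise non-adjacent neighbours.

\begin{lemma}\label{lem:switch}
Let $X\supseteq Y\cup\{s\}$, and let $d\ge10$ on all pairs that are not edges. For every non-ordered run $\theta$ of $\AL$ or $\CL$, either $\{y,z\}$ or $\{z,s\}$ is a block of $\theta(5)$. The first case occurs for some run if and only if $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Suppose every block is a singleton or an edge. If $A$ is an edge and $B$ is another block, each point of $B$ is adjacent to at most one point of $A$, so $\CL(A,B)\ge\AL(A,B)\ge 11/2$. By induction, the merges of height at most $5$ build a greedy matching: they repeatedly take a shortest edge with both ends unmatched, until none is left. Since $zs$ is the only edge at $s$, the point $z$ is matched to $y$ or to $s$.

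If $yz$ is taken, no edge $c_jy$ was available, so each $c_j$ is matched to one of its occurrences. These occurrences were all unmatched when the edges of length $1$ were exhausted. Hence no two are complementary, and $\Phi$ is satisfiable.

Conversely, given a satisfying assignment, take $oo'$ for each false occurrence and $o'o''$ for each true one. This exhausts the edges of length $1$. Next match each $c_j$ to a true occurrence in $C_j$. The shortest remaining edge is $yz$.
\end{proof}

In the rest of this section, a run is \deft{good} if $\{y,z\}\in\theta(5)$, and \deft{bad} otherwise.

\subsection{Average linkage}

Here the amplifier is the point $s$ itself, placed far from everything but $z$.

\begin{theorem}\label{thm:AL-hard}
For average linkage on non-ordered sets, it is NP-hard to approximate within $n^{1/p}/8$.
\end{theorem}
\begin{proof}
Let $X=Y\cup\{s\}$, so that $n\ge7$. Put $\Delta=10n^2$ and $d(x,s)=\Delta$ for $x\in Y\setminus\{z\}$.

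In a good run, $z$ is not a singleton after height $5$, so from then on $s$ has linkage at least $\Delta/2>10$ to every block. Thus $Y$ becomes one cluster through merges of height at most $10$, and $s$ joins it at height $\Delta-(\Delta-5)/(n-1)$. The error is at most $9$ on each pair in $Y$, at most $\Delta$ on $zs$, and at most $\Delta$ in total on the other pairs. The $p$-norm is at most the $1$-norm, so the cost is at most $5\Delta/2$.

In a bad run, each $x\in Y\setminus\{z\}$ is joined to $z$ and to $s$ at the same height, although $d(x,s)-d(x,z)\ge\Delta-10$. One of these two pairs has error at least $(\Delta-10)/2$. The cost is therefore at least
\[
(n-2)^{1/p}\,\frac{\Delta-10}{2}\ \ge\ \frac57\cdot\frac{48}{49}\cdot\frac{n^{1/p}\Delta}{2}\ >\ \frac{n^{1/p}}8\cdot\frac{5\Delta}2. \qedhere
\]
\end{proof}

\subsection{Complete linkage}

For complete linkage, the amplifier keeps two clusters apart by letting them grow in turn.

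\begin{theorem}\label{thm:CL-hard}
For complete linkage on non-ordered sets, it is NP-hard to approximate within $n/50$.
\end{theorem}
\begin{proof}
Let $k=4|Y|$, and add points $s_1=s,s_2,\dots,s_k$ to $Y$, so that $n=5|Y|$. Write $X_j=Y\cup\{s_1,\dots,s_j\}$. Colour $z$ and the $s_j$ with odd $j$ black, and all other points white. For $x\in X_{j-1}$, set
\[
d(x,s_j)=\begin{cases}10j-5&\text{if $x$ and $s_j$ have the same colour,}\\ 10j+10&\text{otherwise.}\end{cases}
\]
Then $d(z,s_1)=5$ and all other new values are at least $15$, so Lemma~\ref{lem:switch} applies.

In a good run, every block of $\theta(5)$ inside $Y$ contains a white point. Hence $\theta(10)$ consists of $X_0=Y$ and singletons. Suppose the partition consists of $X_{j-1}$ and singletons. Then $\CL(X_{j-1},\{s_j\})=10j+10$, and every other linkage is at least $10j+15$. So $s_j$ joins $X_{j-1}$ at height $10j+10$. All errors are at most $15$, and the cost is at most $15(n^2/2)^{1/p}$.

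In a bad run, $\theta(10)$ consists of $\{z,s_1\}$, $Y\setminus\{z\}$ and singletons. Suppose the partition consists of the two colour classes of $X_j$ and singletons, where $1\le j<k$. The point $s_{j+1}$ has linkage $10j+5$ to the class of its own colour. The two classes have linkage $10j+10$, and every other linkage is larger still. So $s_{j+1}$ joins its own class. By induction, the two colours meet only at height $10k+10$.

For each $x\in Y$, exactly $|Y|$ of the points $s_j$ with $j\le k/2$ have the opposite colour, and each such pair has error $10(k-j)\ge4n$. A bad run therefore costs at least $4n(n^2/25)^{1/p}$. The ratio of the two bounds is at least $8n/375>n/50$.
\end{proof}

\begin{remark}
We do not rely on the reduction from the clique problem in \citet[\S 3]{Bakkelund2020}. That argument needs a partition into cliques with the most edges to contain a maximum clique. This fails for $K_4$ with a triangle attached at each vertex: the four triangles have $12$ edges, while a partition using the $K_4$ has at most $10$. The NP-hardness stated there is correct, and Theorem~\ref{thm:CL-hard} implies it.
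\end{remark}

\section{The ultrametric fit of a non-ordered run}\label{sec:fit}

In this section $\theta$ is any non-ordered run, $v$ is its ultrametric, and $w$ is another ultrametric on $X$. We write $e=|w-d|$, and bound the error of $v$ in terms of $e$. We use twice that, for $\phi\ge0$ on $X$,
\begin{equation}\label{eq:lift}
\sum_{\{x,y\}}\big(\phi(x)+\phi(y)\big)^p\le2^{p-1}(n-1)\sum_x\phi(x)^p .
\end{equation}

\subsection{Single and complete linkage}

The first lemma is the well-known stability of single linkage \citep[see][]{Carlsson2010}.

\begin{lemma}\label{lem:SL}
For single linkage, $\norm{v-w}_\infty\le\norm{e}_\infty$.
\end{lemma}
\begin{proof}
By~\eqref{eq:sep}, $v\le d\le w+\norm e_\infty$. Any $x,y$ are connected by a path whose steps have $d\le v(x,y)$. The ultrametric inequality along this path gives $w(x,y)\le v(x,y)+\norm e_\infty$.
\end{proof}

For complete linkage we need $w$ to dominate $d$ below some level.

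\begin{lemma}\label{lem:CL}
Let $T\in(0,\infty]$, and suppose that $d(a,b)\le w(a,b)$ whenever $w(a,b)<T$. Then, for complete linkage,
\[
\norm{(\min\{v,T\}-w)_+}_p\le2(n-1)\norm e_p .
\]
\end{lemma}
\begin{proof}
Let $w(x,y)\le t<\min\{v(x,y),T\}$. The blocks $A\ni x$ and $B\ni y$ of $\theta(t)$ are distinct, so~\eqref{eq:sep} gives $a\in A$ and $b\in B$ with $d(a,b)>t$. The hypothesis forces $w(a,b)>t$, and hence $w(a,x)>t$ or $w(b,y)>t$. Complete linkage also gives $d(a,x)\le t$ and $d(b,y)\le t$.

Thus every such $t$ lies in one of the intervals $[d(a,x),w(a,x))$ or $[d(b,y),w(b,y))$, where $a,b$ range over $X$. Comparing lengths, with $R(x)=\sum_a e(a,x)$, we get
\[
\min\{v(x,y),T\}-w(x,y)\le R(x)+R(y).
\]
By H\"older's inequality, $\sum_xR(x)^p\le2(n-1)^{p-1}\norm e_p^p$. Now apply~\eqref{eq:lift}.
\end{proof}

\subsection{Average linkage: early merges}

For the rest of the section, $\theta$ is a run of average linkage. For $\phi\ge0$ on $X$, define the \deft{maximal function}
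\[
M\phi(x)=\max\{\,\overline\phi(A)\mid A\text{ is a cluster of $\theta$ containing }x\,\}.
\]
Singletons are clusters, so $M\phi\ge\phi$. Read from coarsest to finest, the partitions of the run form a filtration of $X$ with the uniform measure. Doob's maximal inequality \citep{Doob1953} therefore gives
\begin{equation}\label{eq:doob}
\norm{M\phi}_\sigma\le\frac{\sigma}{\sigma-1}\norm\phi_\sigma\qquad\text{for }1<\sigma<\infty.
\end{equation}
Define $q$ by $(4/3)^q=5$. Since $4^6>5\cdot3^6$, we have $1<q<6$. Put
\[
f(x)=\max_y e(x,y),\qquad F=\big(M(f^q)\big)^{1/q}.
\]

\begin{lemma}\label{lem:early}
For all $x,y\in X$, we have $w(x,y)\le v(x,y)+160\max\{F(x),F(y)\}$.
\end{lemma}

The proof cuts $X$ into a left side containing $x$ and a right side containing $y$. Each cluster is given a left, a right and a neutral weight, which certify lower bounds on its linkages. A cluster can change sides only by becoming substantially neutral, and the neutral weight is paid for by errors inside the cluster.

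\begin{proof}
Put $r=w(x,y)$ and $g_0=r-v(x,y)$, and suppose that $F(x),F(y)<g_0/160$. Let $S=\{a\mid w(a,x)<r\}$. Then $x\in S$ and $y\notin S$. For $a\in S$ and $b\notin S$ we have $w(a,b)\ge r$, and so
\begin{equation}\label{eq:cross}
d(a,b)\ge r-f(a)-f(b).
\end{equation}
Set
\[
\zeta=\tfrac1{120},\qquad g_k=(4/3)^kg_0,\qquad t_k=r-g_k,
\]
so that $t_0=v(x,y)$ and $t_{k-1}=t_k+g_k/4$. Let $f_k$ equal $f$ where $f\le\zeta g_k$, and zero elsewhere. Choose $k_0\ge1$ with $t_{k_0}<0$ and $f_{k_0}=f$. For $k=k_0,\dots,1$, \emph{phase $k$} is the part of the run leading from $\theta(t_k)$ to $\theta(t_{k-1})$.

Each current block $A$ will carry non-negative weights $(\alpha_A,\beta_A,\omega_A)$ with sum one. Call $A$ \emph{left} if $\alpha_A>2\omega_A$, and \emph{right} if $\beta_A>2\omega_A$. Write $\langle A,B\rangle=\alpha_A\beta_B+\beta_A\alpha_B$. We maintain the following throughout phase $k$.
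\begin{enumerate}
\item[(i)] $\AL(A,B)\ge t_k+g_k\langle A,B\rangle-\overline{f_k}(A)-\overline{f_k}(B)$ for all distinct blocks $A,B$.
\item[(ii)] No block is both left and right.
\item[(iii)] $|A|\,\omega_A\le\sum_{a\in A,\ f(a)>\zeta g_k}\big(f(a)/(\zeta g_k)\big)^q$ for every block $A$.
\item[(iv)] The block of $x$ is left, and the block of $y$ is right.
\end{enumerate}
At the end of phase $1$, (ii) and (iv) place $x$ and $y$ in different blocks of $\theta(v(x,y))$, which is a contradiction.

\smallskip\noindent\emph{Two observations.}
If $A$ contains $x$ or $y$, then (iii) gives $\omega_A<(120/160)^q=1/5$. Such a block is left or right. So, given (iii), property (iv) follows once the block of $x$ is not right and the block of $y$ is not left.

Next, if (ii) holds, $A$ is left and $B$ is right, then
\begin{equation}\label{eq:key}
\langle A,B\rangle\ \ge\ \tfrac4{15}+\tfrac{11}{15}(\alpha_A-2\omega_A)(\beta_B-2\omega_B).
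\end{equation}
Indeed, $(\alpha_A,\beta_A)$ is the convex combination of $(1,0)$, $(\frac23,0)$ and $(\frac25,\frac25)$ with coefficients $\alpha_A-2\omega_A$, $3\omega_A-\frac32\beta_A$ and $\frac52\beta_A$. Likewise $(\beta_B,\alpha_B)$ is a convex combination of the same vectors, with first coefficient $\beta_B-2\omega_B$. All inner products among the three vectors are at least $4/15$, and that of the first with itself is $1$. This proves~\eqref{eq:key}.

\smallskip\noindent\emph{The start.}
The partition $\theta(t_{k_0})$ consists of singletons. Give the points of $S$ the weights $(1,0,0)$, and the others $(0,1,0)$. Then (i) follows from~\eqref{eq:cross} and $t_{k_0}<0$, and (ii)--(iv) are clear.

\smallskip\noindent\emph{A merge in phase $k$.}
Give the new block the mean of the weights of its two parts, weighted by size. This preserves (i) and (iii). If $A$ is left and $B$ is right, then (i) and~\eqref{eq:key} give
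\[
\AL(A,B)>t_k+\big(\tfrac4{15}-2\zeta\big)g_k=t_{k-1},
\]
so they are not merged in this phase. By (ii), either neither part is right or neither part is left. Both conditions are convex in the weights, so (ii) is preserved. In particular, the block of $x$ does not become right and the block of $y$ does not become left. Hence (iv) is preserved.

\smallskip\noindent\emph{From phase $k$ to phase $k-1$.}
For $A\in\theta(t_{k-1})$, let $\nu_A$ be the fraction of its points with $\zeta g_{k-1}<f\le\zeta g_k$. The new weights are
\[
\alpha'_A=(\alpha_A-2\omega_A-\nu_A)_+,\qquad
\beta'_A=(\beta_A-2\omega_A-\nu_A)_+,\qquad
\omega'_A=1-\alpha'_A-\beta'_A .
\]
Now $\alpha'_A>0$ only if $A$ was left, and $\beta'_A>0$ only if $A$ was right. This gives (ii). The smaller of $\alpha_A,\beta_A$ decreases by at most $2\omega_A$, and the larger by at most $2\omega_A+\nu_A$. Thus $\omega'_A\le5\omega_A+\nu_A$. Each old term on the right of (iii) is multiplied by $(4/3)^q=5$, and each new term is at least one. So (iii) holds, and (iv) follows.

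It remains to check (i). If $\alpha'_A\beta'_B+\beta'_A\alpha'_B=0$, it follows from~\eqref{eq:sep}. Otherwise we may assume that $A$ was left and $B$ was right, so that this quantity equals $\pi=\alpha'_A\beta'_B>0$. We have $\nu_A\le1-\alpha'_A\le1-\pi$, and therefore
\[
\overline{f_k}(A)\le\overline{f_{k-1}}(A)+\zeta g_k(1-\pi).
\]
The same holds for $B$. By the old (i) and~\eqref{eq:key},
\begin{align*}
\AL(A,B)+\overline{f_{k-1}}(A)+\overline{f_{k-1}}(B)
&\ge t_k+g_k\big(\tfrac4{15}+\tfrac{11}{15}\pi-\tfrac1{60}(1-\pi)\big)\\
&=t_k+g_k\big(\tfrac14+\tfrac34\pi\big)=t_{k-1}+g_{k-1}\pi .
\end{align*}
This is (i) for phase $k-1$.
\end{proof}

\subsection{Average linkage: late merges}

Put $G=160F$ and $H(x,y)=MG(x)+MG(y)$. Then $f\le G$, and Lemma~\ref{lem:early} gives
\begin{equation}\label{eq:early}
w(x,y)-v(x,y)\le G(x)+G(y)\le H(x,y).
\end{equation}
We now bound the opposite error, $L=(v-w)_+$. The proof uses the good-$\lambda$ method of \citet{Burkholder1970}.

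\begin{lemma}\label{lem:late}
$\norm L_p\le48\cdot4^p\,\norm H_p$.
\end{lemma}
\begin{proof}
Let $\eta=4^{-p}/24$, and fix $\lambda>0$. For each merge, say of $A_0$ and $B_0$ at height $h$, divide $A_0\times B_0$ into \emph{cells} $A\times B$, where $A\subseteq A_0$ and $B\subseteq B_0$ are blocks of $\theta(t)$ for $t=h-\lambda/2$. Every unordered pair of distinct points lies in exactly one cell, and $v=h$ on that cell.

Consider a cell containing a pair $(x,y)$ with $L(x,y)>\lambda$ and $H(x,y)\le\eta\lambda$. Then $w(x,y)<t$. For $(a,b)$ in the cell we have $v(a,x),v(b,y)\le t$, so~\eqref{eq:early} gives
\[
w(a,b)\le\max\{w(a,x),w(x,y),w(y,b)\}\le t+G(a)+G(x)+G(y)+G(b).
\]
Hence the mean of $(w-t)_+$ on the cell is at most $2H(x,y)\le2\eta\lambda$. By~\eqref{eq:sep}, the mean of $w$ is at least $\AL(A,B)-\overline f(A)\ge t-\eta\lambda$. So the mean of $(t-w)_+$ is at most $3\eta\lambda$.

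On the cell, $L>\lambda$ implies $t-w>\lambda/2$, and $L\le\lambda/4$ implies $w-t\ge\lambda/4$. By Markov's inequality, at most a fraction $6\eta$ of the cell has $L>\lambda$, while at least a fraction $1-8\eta\ge1/2$ has $L>\lambda/4$.

In all other cells, $L>\lambda$ implies $H>\eta\lambda$. Counting pairs, we obtain
\[
\#\{L>\lambda\}\le12\eta\,\#\{L>\lambda/4\}+\#\{H>\eta\lambda\}.
\]
Multiplying by $p\lambda^{p-1}$ and integrating over $\lambda>0$ gives $\norm L_p^p\le\frac12\norm L_p^p+\eta^{-p}\norm H_p^p$.
\end{proof}

\begin{theorem}\label{thm:AL-fit}
Let $\gamma(p)=\max\{1/p,\ 2/p-1/6\}$. There is a constant $C_p$ such that, for every non-ordered run of average linkage and every ultrametric $w$,
\[
\norm{v-d}_p\le C_p\,n^{\gamma(p)}\norm{w-d}_p .
\]
\end{theorem}
\begin{proof}
Write $\lesssim$ for inequality up to a factor depending only on $p$. First let $p\ge6$, so that $p/q>1$. By~\eqref{eq:early}, Lemma~\ref{lem:late},~\eqref{eq:lift}, and~\eqref{eq:doob} with $\sigma=p$ and $\sigma=p/q$,
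\[
\norm{v-w}_p\lesssim\norm H_p\lesssim n^{1/p}\norm{MG}_p\lesssim n^{1/p}\norm F_p\lesssim n^{1/p}\norm f_p\lesssim n^{1/p}\norm e_p ,
\]
where the last step uses $\norm f_p^p\le2\norm e_p^p$. For $p<6$, H\"older's inequality and the case $p=6$ give
\[
\norm{v-w}_p\le n^{2/p-1/3}\norm{v-w}_6\lesssim n^{2/p-1/6}\norm e_6\le n^{2/p-1/6}\norm e_p .
\]
The triangle inequality finishes the proof.
\end{proof}

\section{Hierarchical clustering of ordered sets}\label{sec:ordered}

With an order, the last merge determines the distance of every pair that is never joined. One error can thus be copied to almost all pairs. We show that this is NP-hard to prevent, and that the order can do no greater harm.

\subsection{Hardness for all three linkage functions}

\begin{theorem}\label{thm:ordered-hard}
For each of single, average and complete linkage on ordered sets, it is NP-hard to approximate within $n^{2/p}/4$. This holds even if no value of $d$ is shared by more than two pairs of distinct points.
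\end{theorem}
\begin{proof}
We follow the scheme of Section~\ref{sec:hard}. Let $\Phi$ have $k$ variables, and write $\bar\ell$ for the complement of a literal $\ell$. Take points $a_\ell,b_\ell$ for each of the $2k$ literals, a point $c_j$ for each clause, and points $z,s,s'$. The order is given by
\[
a_\ell<b_{\bar\ell},\qquad a_\ell<z,\qquad c_j<b_\ell\ \text{ for }\ell\in C_j,\qquad z<s',
\]
with all $a_\ell,b_\ell,c_j$ below both $s$ and $s'$. Add a chain of $4k+m+3$ further points below all of these. The relation is a strict partial order on $n=2(4k+m+3)\ge16$ points.

Put $\Delta=n^3\lceil5+\varepsilon\rceil$, and choose
\[
d(a_\ell,b_\ell)=d(a_{\bar\ell},b_{\bar\ell})\in[1,2),\quad d(c_j,z)\in[2,3),\quad d(z,s)=3,\quad d(s,s')=\Delta,
\]
with all other values in $[4,5)$. Use multiples of $n^{-2}$ that are distinct except for the stated equalities. By~\eqref{eq:linkage}, two blocks have linkage below $t$ only if some pair of points between them has $d<t$. We use this repeatedly.

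\smallskip\noindent\emph{Choosing an assignment.}
Suppose all blocks are singletons or of the form $\{a_\ell,b_\ell\}$, and call $\ell$ \emph{true} in the latter case. The only possible merges of height below $2$ make another literal true. If $\ell$ is true, the path
\[
\{a_{\bar\ell}\}\to\{a_\ell,b_\ell\}\to\{b_{\bar\ell}\}
\]
prevents $\bar\ell$ from becoming true. If neither is true, paths from $a_\ell$ reach only $b_{\bar\ell},z,s,s'$, and paths from $b_\ell$ reach only $s,s'$, so $a_\ell$ and $b_\ell$ are non-comparable. The first $k$ merges therefore resolve one two-way tie for each variable, and can produce any truth assignment. Call the run \emph{good} if this assignment satisfies $\Phi$, and \emph{bad} otherwise.

If $C_j$ contains a true literal $\ell$, there is now a path $\{c_j\}\to\{a_\ell,b_\ell\}\to\{z\}$. If not, paths from $c_j$ reach only $s$, $s'$ and singletons $b_\ell$, and paths from $z$ reach only $s'$. So $c_j$ and $z$ are comparable exactly when $C_j$ is satisfied.

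\smallskip\noindent\emph{Good runs.}
No merge below height $3$ remains, so the next merge forms $\{z,s\}$. Every block other than $\{s'\}$ now contains a point below $s'$. Hence $s'$ is never merged, and $\diam(\theta)<5$. The error is at most $\Delta$ on $ss'$, and at most $5+\varepsilon\le\Delta/n^3$ on every other pair. The cost is at most $(1+1/n)\Delta$.

\smallskip\noindent\emph{Bad runs.}
The next merge forms $\{c_j,z\}$ for an unsatisfied clause. Every block other than $\{s\}$ and $\{s'\}$ now contains a point below both, so these two can only be merged with each other. No arrow leaves either of them, so the run cannot stop before merging them, at height $\Delta$.

At least $\frac34\binom n2\ge n^2/3$ pairs contain a point of the added chain. They are never joined, and each has error at least $\Delta-5$. The cost is at least
\[
(\Delta-5)\,\frac{n^{2/p}}3\ >\ \frac{n^{2/p}}4\Big(1+\frac1n\Big)\Delta. \qedhere
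\]
\end{proof}

\subsection{Removing the order}

The next lemma shows that if some run fits the data well, then every run is uniformly close to a non-ordered one.

\begin{lemma}\label{lem:remove}
Let $\theta$ and $\theta^*$ be runs of $\Link$ on $(X,<,d)$, and put $\delta=\norm{\Ultra(\theta^*)-d}_\infty$. There is a non-ordered run of $\Link$ on $(X,d)$ whose ultrametric $v$ satisfies $\norm{\Ultra(\theta)-v}_\infty\le4\delta$.
\end{lemma}
\begin{proof}
Write $u=\Ultra(\theta)$, $w=\Ultra(\theta^*)$, $h=\diam(\theta)$, $h^*=\diam(\theta^*)$ and $K=h^*+\varepsilon$. Let $Q^*$ be the final partition of $\theta^*$. Then $w\le h^*$ inside its blocks, and $w=K$ between them. In particular $d\le K+\delta$, so no linkage exceeds $K+\delta$.

Call a pair of blocks \emph{low} if its linkage is below $K-\delta$. In a partition refining $Q^*$, a low pair has two points with $w<K$ between its blocks. It therefore lies in one block of $Q^*$, and is non-comparable by Lemma~\ref{lem:refine}. So, as long as a low pair exists, $\theta$ merges a pair of least linkage among \emph{all} pairs, and its partition still refines $Q^*$.

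Let $Q$ be the first partition of $\theta$ with no low pair. Continue from $Q$ while ignoring the order. This gives a non-ordered run, and we let $v$ be its ultrametric. Inside the blocks of $Q$ we have $u=v$. On every other pair, $v$ lies in $[K-\delta,K+\delta]$, and $u$ either lies in that interval or equals $h+\varepsilon$. It thus suffices to prove
\[
h^*-\delta\le h\le h^*+3\delta .
\]

Suppose that $h+\delta<h^*$. Every merge of $\theta$ joins two points with $d\le h$, and hence with $w\le h+\delta$. By induction, the final partition of $\theta$ refines $\theta^*(h+\delta)$. The latter is not final in $\theta^*$, so it has two non-comparable blocks. By Lemma~\ref{lem:refine}, so does the final partition of $\theta$, which is impossible.

For the other inequality, if $\varepsilon\le2\delta$ then $h\le K+\delta\le h^*+3\delta$. If $\varepsilon>2\delta$, any two blocks inside one block of $Q^*$ have linkage at most $h^*+\delta<K-\delta$. Then $Q=Q^*$, the run $\theta$ stops there, and $h\le h^*+\delta$.
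\end{proof}

\section{Polynomial time approximation}\label{sec:main}

We can now prove the bounds of Table~\ref{tab:main}. Recall that $\gamma(p)=\max\{1/p,\,2/p-1/6\}<2/p$, and that $C_p$ depends only on $p$.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $1\le p<\infty$ and $\varepsilon>0$. In each row below, every run has cost at most $\rho_+(n)\opt$, and it is NP-hard to approximate within $\rho_-(n)$, even when $d$ is a metric.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll|l|l}
 & & $\rho_-(n)$ & $\rho_+(n)$\\ \hline
ordered & $\SL$ & $n^{2/p}/4$ & $5\binom n2^{1/p}+1$\\
ordered & $\AL$ & $n^{2/p}/4$ & $4\binom n2^{1/p}+C_pn^{\gamma(p)}$\\
ordered & $\CL$ & $\max\{n^{2/p}/4,\ n/50\}$ & $5\binom n2^{1/p}+2n-1$\\ \hline
non-ordered & $\AL$ & $n^{1/p}/8$ & $C_pn^{\gamma(p)}$\\
non-ordered & $\CL$ & $n/50$ & $2n-1$
\end{tabular}
\end{center}
\end{theorem}
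\begin{proof}
The lower bounds are Theorems~\ref{thm:AL-hard}, \ref{thm:CL-hard} and~\ref{thm:ordered-hard}. In the third row we use that the empty order is a special case, and that for fixed $p$ one of the two terms dominates for all large $n$. Adding a constant to all off-diagonal values of $d$ adds it to every height. Our instances all have at least one merge, so this changes neither the runs nor their costs. Adding $\max d$ makes $d$ a metric.

For the upper bounds, let $\theta$ be any run and $\theta^*$ an optimal one. Put $w=\Ultra(\theta^*)$, $e=|w-d|$ and $\delta=\norm e_\infty\le\norm e_p=\opt$.

Suppose the order is empty. Theorem~\ref{thm:AL-fit} covers average linkage. For complete linkage, both $w$ and $v=\Ultra(\theta)$ dominate $d$. Hence $0\le v-d\le e+(v-w)_+$, and Lemma~\ref{lem:CL} applies with $T=\infty$.

For a general order, take $v$ from Lemma~\ref{lem:remove}, so that
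\[
\cost(\theta)\le\norm{v-d}_p+4\tbinom n2^{1/p}\opt .
\]
For single linkage, Lemma~\ref{lem:SL} gives $\norm{v-d}_p\le\big(1+\binom n2^{1/p}\big)\opt$. For average linkage, use Theorem~\ref{thm:AL-fit}. For complete linkage, let $T=\diam(\theta^*)+\varepsilon$. Pairs with $w<T$ are joined by $\theta^*$, so they satisfy $d\le w$. Since $d\le v\le\max d\le T+\delta$,
\[
0\le v-d\le e+(\min\{v,T\}-w)_++\delta ,
\]
and Lemma~\ref{lem:CL} gives $\norm{v-d}_p\le\big(2n-1+\binom n2^{1/p}\big)\opt$.
\end{proof}

\boldfbox{For order preserving clustering, resolving the ties arbitrarily already gives the best worst-case ratio attainable in polynomial time, up to a constant factor, unless P = NP.}

\subsection{Sampling and subexponential time}

For the $N$-fold approximation, the lower bound needs no complexity assumption.

\begin{corollary}
For each $k\ge1$ there is an ordered instance with $n=10k+6$ points and the following property, for all three linkage functions. If $N$ runs are drawn by resolving each tie uniformly at random, then with probability at least $1-N2^{-k}$ they all cost more than $\frac14n^{2/p}\opt$.
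\end{corollary}
\begin{proof}
Apply the construction of Theorem~\ref{thm:ordered-hard} to $\Phi=x_1\wedge\dots\wedge x_k$. A random run chooses a uniformly random assignment, so it is good with probability $2^{-k}$.
\end{proof}

The exponential time hypothesis implies that satisfiability of $3$-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ \citep{Impagliazzo2001}. On such formulas, with unused variables removed, all three of our reductions have $n=O(m)$. This gives the following.

\begin{corollary}
Under the exponential time hypothesis, no algorithm running in time $2^{o(n)}$ times a polynomial in the input size approximates within $\rho_-(n)$ in any row of Theorem~\ref{thm:main}.
\end{corollary}

\section{Summing up}\label{sec:summary}

We have determined the approximability of order preserving hierarchical agglomerative clustering up to a constant factor, for the three classical linkage functions and all finite $p$. The effect of the order is largest for single linkage, which goes from exactly solvable to inapproximable within $n^{2/p}/4$. For complete linkage with $p\ge2$, the order changes the ratio by only a constant factor.

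\subsection{Future work topics}

\subsubsection{Average linkage for small $p$}
For non-ordered sets and $p<6$, we have only placed the ratio between $\Omega(n^{1/p})$ and $O(n^{2/p-1/6})$. The number $6$ comes from the exponent $q$ in Lemma~\ref{lem:early}, which we have not optimised. The least squares case $p=2$ is the most natural one to settle.

\subsubsection{Other completions and random data}
Theorem~\ref{thm:ordered-hard} uses the fact that the completion is placed just above the last merge. Fitting that level to the data gives a different problem, which may have a smaller ratio. Our bounds also concern only the worst case, and do not explain the fast convergence on random instances reported by \citet[\S 8]{Bakkelund2020}.

\end{document}
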